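# Frequentist Calibration of the Most Probable Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking and selection under input uncertainty, the most probable best (MPB) is the solution most likely to be optimal under a distribution on the input model. We ask whether a large value of this *preference probability* is evidence that the MPB is optimal for the real system. Consider a simulator whose output lies in $[0,1]$ and uses at most $T$ i.i.d. inputs, with the input model bootstrapped from $m$ observations. For $\alpha\le 1/4$ and $\delta\in(0,1]$, we prove that, with probability at least $1-(2+\delta)\alpha$, no solution reaches preference probability $1-\alpha$ unless its true optimality gap is $O(\delta^{-5}\log^4(1/(\alpha\delta))\,T^2/m)$. The bound holds for every sample size and input distribution and does not involve the number $k$ of solutions. The factor 2 is sharp, and a tolerance of order $\log(1/\alpha)/m$ is necessary. For the Bayesian bootstrap, the same level holds with a tolerance polylogarithmic in $k$, and a dependence on $k$ is unavoidable. Finally, consider location models with a known, centrally symmetric error law in which each suboptimal solution can win only within an open half-space bordering the true parameter. There we obtain the sharp bound $3\alpha$ with no tolerance or moment condition.

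## 1. Introduction

A simulator fitted to finite data may rank the candidate solutions differently from the system it represents. Kim, Kim, and Song (2022) address this input uncertainty by placing a distribution $\pi$ on the input model and selecting the solution most likely to be optimal under $\pi$. They call that solution the *most probable best* (MPB) and its probability of being optimal the *preference probability*, and they develop budget allocation procedures to find it. They also propose using the preference probability to judge the risk that the MPB is suboptimal for the real system.

This last use needs a justification that their analysis does not supply. The preference probability is computed under $\pi$, whereas the real system has one fixed input distribution. The MPB is chosen from $k$ solutions with the same data that measure its support, and $k$ may be far larger than the sample size. Moreover, the bootstrap is inconsistent for ranks near ties (Hall and Miller 2009). One might therefore expect a large preference probability to need a correction that grows with $k$.

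We show that a factor of about two suffices. For any finite-horizon simulator with bounded outputs and any $\alpha\le1/4$, a bootstrap preference probability of $1-\alpha$ certifies the MPB with error probability at most $(2+\delta)\alpha$ (Theorem 1). For fixed horizon, $\alpha$, and $\delta$, the certified optimality gap is $O(1/m)$, well below the $m^{-1/2}$ scale of the input error. No lower bound on variances is needed, and the result allows for error in solving the inner selection problems.

The choice of $\pi$ matters. The Bayesian bootstrap obeys the same bound if the tolerance may grow polylogarithmically in $k$. With exponentially many solutions, however, it can certify a solution with a constant gap with probability close to one (Theorem 2). For symmetric location posteriors and a class of means that includes all affine ones, a different argument gives the sharp bound $3\alpha$ with no tolerance (Theorem 3).

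Earlier work falls into three groups. The first constructs procedures that account for multiplicity, such as the comparisons under input uncertainty of Corlu and Biller (2013) and Song and Nelson (2019). Kim and Ramdas (2025) obtain confidence sets for the smallest of arbitrarily many means by splitting the sample, under a Lindeberg-type condition. These methods do not assess the preference probability.

The second group studies how often a candidate wins under resampling (Felsenstein 1985, Efron and Tibshirani 1998, Meinshausen and Bühlmann 2010, Shah and Samworth 2013). Qian et al. (2024) bound the optimality gap of the most frequent winner on small subsamples. Their bound for this rule carries a factor $k$.

The third group, rank verification, is the closest. Gutmann and Maymin (1987) and Hung and Fithian (2019) show that, in certain parametric families, an unadjusted two-sided test against the runner-up verifies the winner. Goldwasser et al. (2025) treat independent normal estimates with unequal variances, and Sood (2025) treats a general known covariance. For normal posteriors and affine means, Sood's theorem implies the bound $2\alpha$. The factor two and the absence of a multiplicity correction in that case are due to this literature. Theorem 1 establishes the phenomenon in finite samples for unknown input distributions and nonlinear simulators. Theorem 3 covers models in which unadjusted pairwise tests fail altogether.

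The proof of Theorem 1 has three main parts. A solution that wins on most resamples must win without seeing all the data, so only $\mathrm{poly}(1/(\alpha\delta))$ solutions matter. This adapts an idea from stability selection through Shearer's inequality (Chung et al. 1986). Solutions too similar to be compared by a normal approximation are then merged by region growing (Leighton and Rao 1999). Lastly, a random perturbation of the data expands each false certification event by a factor of nearly $1/(2\alpha)$ while keeping the expanded events disjoint. The proof of Theorem 3 uses a tournament count similar to that of Barber et al. (2021).

Section 2 defines the risk. Section 3 treats resampled input models and Section 4 treats location models. Section 5 concludes. The proofs are collected in the Electronic Companion that follows the references.

## 2. Problem Definition

Let $y_i(\theta)$ be the mean cost of Solution $i\in\{1,\dots,k\}$ under input model $\theta$, and let
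$$r_i(\theta)=y_i(\theta)-\min_j y_j(\theta)$$
be its optimality gap. The true input model is $\theta^0$. We label the solutions so that Solution 1 is optimal at $\theta^0$. The distribution $\pi$ is computed from data generated under $\theta^0$.

An *inner procedure* receives $\theta$ and returns Solution $i$ with probability $\kappa_i(\theta)$, where $\sum_i\kappa_i(\theta)=1$. It has no other access to the data. For $\epsilon\ge0$ and $\beta\in[0,1)$, we call it *$(\epsilon,\beta)$-accurate* if
$$\kappa_i(\theta)\le\beta\quad\text{whenever}\quad r_i(\theta)>\epsilon .$$
An *exact* procedure returns a minimizer of $y_i(\theta)$, with any tie-breaking rule, and is $(0,0)$-accurate.

The preference probability of Solution $i$ is $P_i=\int\kappa_i\,d\pi$. For an exact procedure without ties, this is the definition of Kim, Kim, and Song (2022). If $\alpha<1/2$ and $P_i\ge1-\alpha$, then $i$ is the unique MPB, and we say that it is *certified*. Our object is the *risk of false certification*
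$$R(\alpha,\tau)=\mathbb P\{P_i\ge1-\alpha\text{ for some } i\text{ with } r_i(\theta^0)>\tau\},\tag{1}$$
where the probability is over the data. It is not conditional on a certificate being issued.

## 3. Calibration under Resampled Input Models

In this section, an input model is a distribution on a measurable space $\mathcal X$, and the data $\xi_1,\dots,\xi_m$ are i.i.d. from $\theta^0$. We assume that
$$y_i(\theta)=\int h_i\,d\theta^{\otimes T}\qquad\text{for measurable } h_i:\mathcal X^T\to[0,1].\tag{2}$$
Thus, a replication uses at most $T$ independent inputs, and $h_i$ is its expected output given those inputs. The case $T=1$ covers sample average approximation and the comparison of predictors on a test set.

Let $\hat\theta$ be the empirical distribution of the data. We consider two choices of $\pi$.

- Under the *bootstrap* (Efron 1979), $\theta$ is the empirical distribution of $m$ independent draws from $\hat\theta$.
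- Under the *Bayesian bootstrap* (Rubin 1981), $\theta$ puts $\mathrm{Dirichlet}(1,\dots,1)$ weights on the observations.

### 3.1. Finite-Sample Risk Bound

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (2), and let the inner procedure be $(\epsilon,\beta)$-accurate. Let $0<\alpha\le(1-\beta)/4$ and $0<\delta\le1$, and define*
$$\ell=\begin{cases}\log\dfrac1{\alpha\delta}&\text{for the bootstrap},\\[2mm] \log\dfrac k{\alpha\delta}&\text{for the Bayesian bootstrap},\end{cases}\qquad\quad \tau=\frac{C_0\,\ell^4}{\delta^5}\Big(\frac{T^2}m+\epsilon\Big).\tag{3}$$
*Then, for all $m$, $k$, $T$, $h_1,\dots,h_k$, and $\theta^0$,*
$$R(\alpha,\tau)\le(2+\delta)\,\frac{\alpha}{1-\beta}.$$

The quantities $\delta$ and $\tau$ appear only in the guarantee. The user computes the ordinary preference probability and has nothing to tune. The problem may also change with $m$. In particular, fix $T$ and $\alpha\le 1/4$ and use the bootstrap with an exact inner procedure. Then
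$$\limsup_{m\to\infty}\ \sup_{k,\,h_1,\dots,h_k,\,\theta^0}R(\alpha,\tau_m)\le2\alpha\qquad\text{whenever } m\tau_m\to\infty .$$
The supremum includes problems in which $\max_i|y_i(\hat\theta)-y_i(\theta^0)|$ does not converge to zero.

**Remark 1.** Suppose the inner procedure runs fixed numbers of replications with centered, jointly normal errors and returns the smallest sample mean. Common random numbers are allowed. A suboptimal solution then beats an optimal one with probability at most $1/2$, so the procedure is $(0,1/2)$-accurate. For $\alpha\le1/8$, the risk is therefore at most $(4+2\delta)\alpha$ *whatever the simulation budget*, even with one replication per solution.

### 3.2. Finitely Many Scenarios

In practice, $\pi$ is replaced by $B$ sampled scenarios. The next corollary gives the resulting guarantee.

**Corollary 1.** *In the setting of Theorem 1, draw $B$ independent scenarios from $\pi$ and run the inner procedure independently on each. Let $\alpha_1=(1-\beta)/4$, and let $\tau$ be given by (3) with $\alpha=\delta\alpha_1/(B+1)$. For an integer $0\le n<B/2$, the probability that some solution with $r_i(\theta^0)>\tau$ wins at least $B-n$ scenarios is at most*
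$$\frac{2+2\delta}{1-\beta}\cdot\frac{n+1}{B+1}+2\,\mathbb P\{\mathrm{Bin}(B-1,\alpha_1)\le n\}.$$

For example, with an exact inner procedure and small $\delta$, certifying a solution that wins all of 50 scenarios has a risk of at most about 4%. The algorithms of Kim, Kim, and Song (2022) share their budget across scenarios. For them, one can apply the corollary to the exact procedure and add the probability of misidentifying the MPB or the set of scenarios at which it is optimal.

### 3.3. Sharpness

The factor two, the tolerance, and the distinction between the two resampling schemes are all needed.

**Theorem 2.** *Let $T=1$, and let the inner procedure be exact.*

(i) *Under either scheme, for $0<\alpha<1/2$ and any positive sequence $\tau_m=o(m^{-1/2})$, there are problems with $k=3$ such that $R(\alpha,\tau_m)\to2\alpha$.*

(ii) *Under either scheme, for $0<\tau\le1/4$, there is a problem with $k=2$ such that $R(\alpha,\tau)\ge16^{-m\tau}$ for all $\alpha$.*

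(iii) *Under the Bayesian bootstrap, for $0<\alpha<1/2$ and integers $1\le n\le m$, there is a problem with $k\le16^n$ such that $R(\alpha,n/(5m))\ge1-e^{-n/3}$.*

For fixed $T$ and $\delta$ and an exact procedure, the tolerances in (3) are thus optimal up to the power of the logarithm. Part (iii) with $n=m$ shows that the Bayesian bootstrap can almost always certify a solution whose gap exceeds $1/5$. Every Bayesian bootstrap scenario contains every observation, so a solution tailored to the sample can keep winning. A bootstrap scenario omits about a third of the sample.

## 4. Calibration under Symmetric Estimation Errors

We now let $\theta\in\mathbb R^d$ and drop assumption (2). Suppose $\hat\theta=\theta^0+U$, where $U$ has a known law and $-U$ has the same law. Let $\pi$ be the law of $\hat\theta-U'$ given $\hat\theta$, where $U'$ is an independent copy of $U$. This is the posterior under a flat prior.

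We assume that, for each $i$ with $r_i(\theta^0)>0$, there is a vector $v_i$ such that
$$\kappa_i(\theta)>0\ \Longrightarrow\ v_i^\top(\theta-\theta^0)>0.\tag{4}$$
For an exact procedure, (4) holds whenever $y_i-y_1$ is convex: take $-v_i$ to be a subgradient at $\theta^0$. In particular, it holds for affine means.

**Theorem 3.** *In this model, if (4) holds and $0<\alpha<1/3$, then $R(\alpha,0)\le3\alpha$ for every $d$ and $k$. For each such $\alpha$, equality holds in a problem satisfying (4) with $d=3$, $k=4$, and an exact inner procedure.*

The error may be discrete or heavy-tailed, with any dependence among its coordinates. The examples in the following remarks have $\theta^0=0$, and $e_j$ denotes a unit vector.

**Remark 2.** Theorem 3 relies on the probability of beating all rivals *simultaneously*. Let $U$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let the costs be $0$ and $1/2\pm\theta_j$ for $1\le j\le d$. The optimum at $\hat\theta$ is always suboptimal at $\theta^0$. Yet it strictly beats each given rival with posterior probability at least $1-1/d$.

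**Remark 3.** Symmetry cannot be dropped. Let $U$ be uniform on $\{-e_1,\dots,-e_d\}$, and let the costs be $0$ and $1/2+\theta_j$. Then a suboptimal solution always has preference probability $1-1/d$.

**Remark 4.** It is not enough for the MPB's preference probability to dominate all the others. Let $U\sim N(0,1)$. Choose affine means so that one solution is optimal on $(\zeta,\infty)$, one on $(-\infty,-1/\zeta)$, and the rest on intervals of length at most $\zeta$. As $\zeta\to0$, the ratio of the first solution's preference probability to the largest of the others diverges almost surely, although that solution is suboptimal.

## 5. Conclusions

For finite-horizon simulators with bounded outputs, a large bootstrap preference probability is a frequentist certificate of near-optimality. It needs a correction by a factor of about two and none for the number of solutions. The Bayesian bootstrap pays for that number through its tolerance. In symmetric location models satisfying (4), the exact worst-case factor is three.

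Several questions remain. We have not evaluated $C_0$, so Theorem 1 gives the order of the tolerance and not a numerical value. The lower bounds leave a gap between the first and fourth powers of the logarithm. Unbounded run lengths and sequential collection of input data are also outside the present analysis.

---

# Electronic Companion

The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\|\cdot\|_p$ for the $L^p$ norm.

## EC.1. Proof of Theorem 1

Symmetrizing $h_i$ does not change $y_i$, so we take $h_i$ to be symmetric. Its uncentered influence function is
$$\psi_i(x;\theta)=T\int h_i(x,\cdot)\,d\theta^{\otimes(T-1)}\in[0,T].$$
We use two auxiliary lemmas, which are proved in Section EC.4.

**Lemma EC.1.** *Let $T^2\le m$ and $p\ge2$. Let $\tilde Q$ be the empirical distribution of i.i.d. draws $\zeta_1,\dots,\zeta_m$ from a distribution $Q$. Then*
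$$\Big\|y_i(\tilde Q)-y_i(Q)-\int\psi_i(\cdot;Q)\,d(\tilde Q-Q)\Big\|_p\le \frac{CpT^2}m,\tag{EC.1}$$
$$\|\psi_i(\zeta_1;\tilde Q)-\psi_i(\zeta_1;Q)\|_p\le \frac{C\sqrt p\,T^2}{\sqrt m}.\tag{EC.2}$$
*Inequality (EC.1) also holds if $Q$ is the empirical distribution of $m$ fixed points and $\tilde Q$ is a Bayesian bootstrap draw from them.*

**Lemma EC.2.** *Let $S$ be a finite sum of independent centered variables $Z_l$ satisfying $\mathbb E|Z_l|^3e^{|Z_l|/20}\le20\,\mathbb EZ_l^2<\infty$, and let $\sigma^2=\operatorname{Var}S$. For $x\ge1/2$,*
$$\mathbb P\{S\ge x\sigma-Cx^3\}\ge\bar\Phi(x).$$

The moment condition holds if $|Z_l|\le2$. It also holds if $Z_l=f_l(E_l-1)$, where $|f_l|\le2$ is a constant and $E_l$ is standard exponential.

**Preliminaries.** Put $\bar\alpha=\alpha/(1-\beta)\le1/4$ and $\gamma=T^2/m+\epsilon$. It suffices to prove $R(\alpha,\tau)\le(2+C\delta)\bar\alpha$ for all $\delta$ below a small absolute constant. Indeed, replacing $\delta$ by a constant multiple changes $\tau$ by at most a constant factor.

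Define $z$ by $\bar\Phi(z)=(1+\delta)\bar\alpha$. Then
$$\ell>1,\qquad e^{-\ell}\le\alpha\delta,\qquad 1/2\le z\le\sqrt{2\ell}.$$
Set
$$\eta=\delta^2\ell^{-1/2},\qquad \Lambda=C_1\ell^{5/2}\delta^{-4},\qquad t=\tau/\gamma=C_0\ell^4\delta^{-5}.$$
We choose $C_1$ large and then $C_0$ large relative to $C_1$. The constants $C$ and $c$ depend on neither. All gaps are at most one, so we may assume $\tau<1$. This gives $m\ge C_0\ell^4T^2$.

Let $A_i=\{P_i\ge1-\alpha\}$ and $a_i=\mathbb P(A_i)$. The events $A_i$ are disjoint.

**Step 1. Few solutions matter.** We claim that
$$\sum_{i:\,a_i<e^{-9\ell}}a_i\le3\alpha\delta.\tag{EC.3}$$
For the Bayesian bootstrap, this follows from $ke^{-9\ell}\le\alpha\delta$.

For the bootstrap, let $q_i=\mathbb EP_i$, so that $\sum_iq_i=1$. Fix $i$ with $a_i>0$. Let $\mu$ be the law of the data and $\nu=\mu(\cdot\mid A_i)$. The chain rule for relative entropy gives
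$$\log(1/a_i)=\mathrm{KL}(\nu\|\mu)=\sum_{l=1}^m d_l,\qquad d_l=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\xi_l\in\cdot\mid\xi_1,\dots,\xi_{l-1})\,\big\|\,\theta^0\big).$$
By the chain rule and convexity, the marginals on any index set $J$ satisfy $\mathrm{KL}(\nu_J\|\mu_J)\le\sum_{l\in J}d_l$.

Let $J$ be the set of indices appearing in a resample. Since $m\ge6$, each index belongs to $J$ with probability $1-(1-1/m)^m\le2/3$. The output of the inner procedure is a randomized function of the resampled indices and $(\xi_l)_{l\in J}$. It equals $i$ with probability at least $3/4$ under $\nu$, and with probability $q_i$ under $\mu$. The data processing inequality yields
$$\tfrac34\log(1/q_i)-\log2\le\tfrac23\log(1/a_i).$$
Hence $a_i\le2^{4/3}q_i\,a_i^{1/9}$. Summing over $i$ with $a_i<e^{-9\ell}$ proves (EC.3).

Call $i$ a *contender* if $a_i\ge e^{-9\ell}$ and $r_i(\theta^0)>\tau$. The set $\mathcal I$ of contenders is deterministic, and $|\mathcal I|\le e^{9\ell}$. Below, a *pair* means two members of $\mathcal I\cup\{1\}$. There are at most $4e^{18\ell}$ pairs.

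**Step 2. Certification implies linear inequalities.** Let $g_i$ be $\psi_i(\cdot;\theta^0)/(m\gamma)$ minus its mean under $\theta^0$. Then $|g_i|\le1$. Define
$$g_{ij}=g_j-g_i,\qquad S_{ij}=\sum_{l=1}^mg_{ij}(\xi_l),\qquad \sigma_{ij}^2=\operatorname{Var}S_{ij},\qquad D_{ij}=\frac{y_j(\theta^0)-y_i(\theta^0)}\gamma+S_{ij}.$$
Note that $D_{ji}=-D_{ij}$ and that $\sigma_{ij}$ is a pseudometric.

We construct an event $G$ with $\mathbb P(G^c)\le\alpha\delta$ on which every pair satisfies
$$|S_{ij}|+\Big|\sum_lg_{ij}(\xi_l)^2-\sigma_{ij}^2\Big|\le C(\sqrt\ell\,\sigma_{ij}+\ell),\tag{EC.4}$$
$$D_{ij}\ge z\sigma_{ij}-C\ell^{3/2}\quad\text{if } A_i\text{ occurs}.\tag{EC.5}$$

Put $\hat D_{ij}=(y_j(\hat\theta)-y_i(\hat\theta))/\gamma$. Let $G$ be the event that (EC.4) and
$$|\hat D_{ij}-D_{ij}|\le C\ell,\qquad \sum_l\Big(\frac{\psi_i(\xi_l;\hat\theta)-\psi_i(\xi_l;\theta^0)}{m\gamma}\Big)^2\le C\ell\tag{EC.6}$$
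hold for all $i,j\in\mathcal I\cup\{1\}$. For large $C$, each inequality fails with probability at most $e^{-40\ell}$. For (EC.4), this follows from Bernstein's inequality. For (EC.6), it follows from Lemma EC.1 and Markov's inequality with moments of order proportional to $\ell$, using Minkowski's inequality for the sum. A union bound gives $\mathbb P(G^c)\le\alpha\delta$.

To prove (EC.5), fix data in $G\cap A_i$. Let $f$ be $(\psi_j-\psi_i)(\cdot;\hat\theta)/(m\gamma)$ minus its mean under $\hat\theta$, so that $|f|\le2$. Put $\hat\sigma^2=\sum_lf(\xi_l)^2$. Centering a vector does not increase its Euclidean norm. Therefore (EC.4), (EC.6), and $\sigma_{ij}\le2\sqrt m$ give
$$\hat\sigma\ge\Big(\sum_lg_{ij}(\xi_l)^2\Big)^{1/2}-\frac{|S_{ij}|}{\sqrt m}-C\sqrt\ell\ \ge\ \sigma_{ij}-C\sqrt\ell.\tag{EC.7}$$

Now draw $\theta\sim\pi$. By (EC.1) with $Q=\hat\theta$, outside an event of $\pi$-probability $\alpha\delta/4$,
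$$\frac{y_j(\theta)-y_i(\theta)}\gamma\le\hat D_{ij}+m\int f\,d\theta+C\ell .$$
Under the bootstrap, $m\int f\,d\theta$ is a sum $S$ of independent centered variables bounded by 2, with variance $\hat\sigma^2$.

Under the Bayesian bootstrap, it equals $S/\bar E$. Here $E_1,\dots,E_m$ are independent standard exponentials with average $\bar E$, and $S=\sum_l(E_l-1)f(\xi_l)$ again has variance $\hat\sigma^2$. Outside an event of probability $\alpha\delta/4$, Bernstein's inequality gives $|S|\le C\sqrt{m\ell}$ and $|\bar E-1|\le C\sqrt{\ell/m}\le1/2$. Hence $|S/\bar E-S|\le C\ell$.

In both cases, Lemma EC.2 applied to $-S$ shows that
$$\pi\Big\{\frac{y_j(\theta)-y_i(\theta)}\gamma\le\hat D_{ij}-z\hat\sigma+C\ell^{3/2}\Big\}\ge(1+\delta)\bar\alpha-\frac{\alpha\delta}2>\bar\alpha .$$
On the other hand, $\alpha\ge1-P_i\ge(1-\beta)\,\pi\{r_i(\theta)>\epsilon\}$. Thus $(y_j(\theta)-y_i(\theta))/\gamma\ge-1$ with $\pi$-probability at least $1-\bar\alpha$. The two events intersect, so $\hat D_{ij}\ge z\hat\sigma-C\ell^{3/2}$. Together with (EC.6) and (EC.7), this proves (EC.5).

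**Step 3. Similar contenders can be merged.** Choose a remaining contender $o$. For integers $n\ge0$, let $w_n$ be the sum of $a_i$ over the remaining contenders with $\sigma_{oi}\le n\Lambda$. Since $e^{-9\ell}\le w_n\le1$, some $n\le18\ell/\delta$ satisfies $w_{n+1}\le(1+\delta)w_n$.

Make the ball of radius $n\Lambda$ a *cluster* with center $o$. Remove the ball of radius $(n+1)\Lambda$, and repeat until no contender remains. Members of different clusters are then more than $\Lambda$ apart, and each member is within $18\ell\Lambda/\delta$ of its center.

For a cluster $\mathcal K$, let $H_{\mathcal K}=G\cap\bigcup_{i\in\mathcal K}A_i$. By (EC.3) and the stopping rule,
$$R(\alpha,\tau)\le3\alpha\delta+(1+\delta)\Big(\alpha\delta+\sum_{\mathcal K}\mathbb P(H_{\mathcal K})\Big).\tag{EC.8}$$
Let $H^+_{\mathcal K}$ be the event that some $i\in\mathcal K$ has $D_{ij}>0$ for every $j$ in every other cluster. Because $D_{ji}=-D_{ij}$, the events $H^+_{\mathcal K}$ are disjoint.

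Fix a cluster with $H=H_{\mathcal K}$ nonempty, and write $H^+=H^+_{\mathcal K}$, $g=g_{o1}$, and $\sigma=\sigma_{o1}$. On $G\cap A_i$ with $i\in\mathcal K$, inequality (EC.5) for $j=1$ gives $S_{i1}\ge t+z\sigma_{i1}-C\ell^{3/2}$. Since $S_{o1}=S_{oi}+S_{i1}$, it follows from (EC.4) that
$$S_{o1}\ge t+z\sigma-C\ell^{3/2}\Lambda/\delta\ge z\sigma+t/2 .$$
Comparing this with the upper bound on $S_{o1}$ in (EC.4) shows that $\sigma\ge\Lambda$. Put $V=S_{o1}/\sigma$. On $H$, we have
$$z\le V\le C\sqrt\ell,\qquad \sigma^{-2}\sum_lg(\xi_l)^2\le1+C\sqrt\ell/\Lambda .\tag{EC.9}$$
Moreover, by (EC.5), on $G\cap A_i$,
$$D_{ij}\ge(z-\eta)\sigma_{ij}\quad\text{for all } j\text{ in other clusters}.\tag{EC.10}$$

**Step 4. Each cluster's event expands.** We show that
$$\mathbb P(H)\le2\bar\alpha(1+C\delta)\,\mathbb P(H^+)+Ce^{-20\ell}.\tag{EC.11}$$

*A coupling.* Let $\rho=z-3\eta>0$. For $\lambda\in[0,\rho]$, let $\theta^\lambda$ have density $1+\lambda g/\sigma$ with respect to $\theta^0$. This is a probability distribution, because $g$ is centered and $|\lambda g/\sigma|\le1/2$. Let $(\xi_l,\xi_l')$, $1\le l\le m$, be independent maximal couplings of $\theta^0$ and $\theta^\lambda$. A prime on $S_{ij}$, $D_{ij}$, or $V$ denotes evaluation at $\xi'$.

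The difference $S'_{ij}-S_{ij}=D'_{ij}-D_{ij}$ is a sum of independent terms bounded by 4. Its mean is $\lambda\operatorname{Cov}(S_{ij},V)$, which has absolute value at most $\lambda\sigma_{ij}$. Its variance is at most
$$2m\int g_{ij}^2\,\frac{\lambda|g|}\sigma\,d\theta^0\le\frac{4m\lambda}\sigma\int|g_{ij}\,g|\,d\theta^0\le4\lambda\sigma_{ij}.$$
If $\sigma_{ij}\ge\Lambda$, Bernstein's inequality shows that it deviates from its mean by more than $\eta\sigma_{ij}$ with probability at most $2\exp(-c\eta^2\Lambda/z)\le e^{-40\ell}$.

Let $\mathcal E_\lambda$ be the event that no pair with $\sigma_{ij}\ge\Lambda$ has such a deviation. Then $\mathbb P(\mathcal E_\lambda^c)\le4e^{-22\ell}$. On $\mathcal E_\lambda$, the pair $(o,1)$ and inequality (EC.10) give, respectively,
$$|V'-V-\lambda|\le\eta,\qquad\qquad \xi'\in H\ \Longrightarrow\ \xi\in H^+.\tag{EC.12}$$
Also, by (EC.9), the likelihood ratio on $H$ satisfies
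$$\prod_l\Big(1+\frac{\lambda g(\xi_l)}\sigma\Big)\ge\exp\Big(\lambda V-\frac{\lambda^2}2-\frac{C\ell^{3/2}}\Lambda\Big)\ge e^{-\delta}\,\frac{\varphi(V-\lambda)}{\varphi(V)}.\tag{EC.13}$$

*Averaging over $\lambda$.* Let $L=-\log\bar\Phi$, with derivative $\dot L=\varphi/\bar\Phi$. We use the standard facts that $L$ is convex and increasing, that $\dot L(x)\le1+\max(x,0)$, and that $\log\dot L$ is 1-Lipschitz on $[0,\infty)$. Put
$$b=2\bar\Phi(\rho)\le2\bar\alpha(1+C\delta),\qquad s_0=\log(1/b)=L(\rho)-L(0).$$
Since $\bar\alpha\le1/4$ and $\delta$ is small, $s_0\ge\delta$. Let $\chi$ be the indicator of $[s_0-\delta,s_0]$.

For $v\ge\rho$, convexity shows that $L(v)-L(v-\lambda)$ increases from $0$ to at least $s_0$ as $\lambda$ runs over $[0,\rho]$. Consequently,
$$\int_0^\rho\chi\big(L(v)-L(v-\lambda)\big)\frac{\varphi(v-\lambda)}{\bar\Phi(v)}\,d\lambda=e^{s_0}-e^{s_0-\delta}=\frac{1-e^{-\delta}}b .$$
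Take $v=V$, integrate over $H$, and change measure using (EC.13). This gives
$$\mathbb P(H)\le\frac{be^\delta}{1-e^{-\delta}}\int_0^\rho\mathbb E\Big[\mathbf 1_H(\xi')\,\chi\big(L(V')-L(V'-\lambda)\big)\,\dot L(V')\Big]d\lambda.\tag{EC.14}$$

By (EC.9), the random variable in brackets is at most $C\sqrt\ell$. The events $\mathcal E_\lambda^c$ therefore contribute at most $C\ell e^{-22\ell}$ to the integral.

On $\mathcal E_\lambda\cap\{\xi'\in H\}$, replacing $V'$ by $V+\lambda$ changes the argument of $\chi$ by at most $C\sqrt\ell\,\eta=C\delta^2$. By (EC.12), the random variable is then at most
$$e^\eta\,\mathbf 1_{H^+}(\xi)\,\chi^+\big(L(V+\lambda)-L(V)\big)\,\dot L(V+\lambda),$$
where $\chi^+$ is the indicator of a fixed interval of length $\delta+C\delta^2$. This expression involves only $\xi$ and $\lambda$, and the law of $\xi$ does not depend on $\lambda$. Integrating first over $\lambda$, with the substitution $s=L(V+\lambda)-L(V)$, bounds its contribution by $e^\eta(\delta+C\delta^2)\,\mathbb P(H^+)$.

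Inserting both contributions into (EC.14) and using $\ell/\delta\le e^{2\ell}$ proves (EC.11).

**Conclusion.** There are at most $e^{9\ell}$ clusters, and the events $H^+_{\mathcal K}$ are disjoint. Summing (EC.11) gives
$$\sum_{\mathcal K}\mathbb P(H_{\mathcal K})\le2\bar\alpha(1+C\delta)+Ce^{-11\ell}.$$
With (EC.8), this yields $R(\alpha,\tau)\le(2+C\delta)\bar\alpha$. ∎

## EC.2. Proofs of the Remaining Results in Section 3

**Proof of Corollary 1.** Condition on the data. The number $N_i$ of scenarios won by $i$ is $\mathrm{Bin}(B,P_i)$. If $P_i<1-\alpha_1$, then
$$\mathbb P\{N_i\ge B-n\}\le\frac{\mathbb E[N_i;\,N_i\ge B-n]}{B-n}\le2P_i\,\mathbb P\{\mathrm{Bin}(B-1,\alpha_1)\le n\}.$$
Summing over these $i$ gives the second term of the bound.

At most one solution has $P_i\ge1-\alpha_1$. For that solution, $\mathbb P\{N_i\ge B-n\}=\mathbb P\{W\ge1-P_i\}$, where $W\sim\mathrm{Beta}(n+1,B-n)$ is independent of the data. Its unconditional contribution to the risk is therefore $\mathbb E\,R(\min(W,\alpha_1),\tau)$.

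Let $\alpha_0=\delta\alpha_1/(B+1)$. Theorem 1 and the monotonicity of $R$ in both arguments give
$$R(\alpha,\tau)\le\frac{(2+\delta)(\alpha+\alpha_0)}{1-\beta}\qquad\text{for all }\alpha\le\alpha_1 .$$
Since $\mathbb EW=(n+1)/(B+1)$, the first term of the bound follows. ∎

**Proof of Theorem 2.** (i) Let $\xi$ be uniform on $\{-1,1\}$. For large $m$, take
$$h_1\equiv\tfrac12-2\tau_m,\qquad h_2(x)=\tfrac12(1+x),\qquad h_3(x)=\tfrac12(1-x).$$
Solutions 2 and 3 have gap $2\tau_m$. They are optimal when the mean of $\theta$ is below $-4\tau_m$ and above $4\tau_m$, respectively. Let $Z_m=m^{-1/2}\sum_l\xi_l$. Under either scheme, the conditional central limit theorem gives $P_2=\bar\Phi(Z_m)+o_p(1)$ and $P_3=\bar\Phi(-Z_m)+o_p(1)$. Since $Z_m$ is asymptotically standard normal, the two disjoint certification events each have limiting probability $\alpha$.

(ii) Let $\xi\sim\mathrm{Bernoulli}(2\tau)$, $h_1\equiv\tau/2$, and $h_2(x)=x$. Solution 2 has gap $3\tau/2$. If all observations are zero, then $P_2=1$. This happens with probability $(1-2\tau)^m\ge16^{-m\tau}$.

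(iii) Let $\theta^0$ put mass $1/(4m)$ on each of $1,\dots,4n$ and the remaining mass on $0$. For small $\zeta>0$, let $h_1\equiv3n\zeta$. For each $J\subset\{1,\dots,4n\}$ with $|J|\le2n$, add a solution with
$$h_J(x)=\tfrac12\mathbf 1\{x\notin J\cup\{0\}\}+\zeta|J|.$$
There are at most $16^n$ solutions in all. Every $J$ has gap at least $n/(4m)-3n\zeta>n/(5m)$.

The number of nonzero observations is binomial with mean $n$. By Chernoff's bound, it is at most $2n$ with probability at least $1-e^{-n/3}$. On this event, the set $\hat J$ of observed nonzero values is a solution, and its cost is $\zeta|\hat J|\le2n\zeta$ in every scenario. Solution 1 and all proper supersets of $\hat J$ cost more. Any other set costs at least half the smallest Dirichlet weight $W_{\min}$. Hence $P_{\hat J}\ge\mathbb P\{W_{\min}>4n\zeta\}$, which is at least $1-\alpha$ for small enough $\zeta$. ∎

## EC.3. Proof of Theorem 3

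Translate so that $\theta^0=0$. By symmetry, the preference probability when $U=x$ is $P_i(x)=\mathbb E\,\kappa_i(x+U')$. For suboptimal $i$, let
$$A_i=\{x:P_i(x)\ge1-\alpha\},\qquad a_i=\mathbb P\{U\in A_i\}.$$
These sets are disjoint, so $R:=R(\alpha,0)=\sum_ia_i$.

By (4) and symmetry, $P_i(x)\le\mathbb P\{v_i^\top U'<v_i^\top x\}$. At $x=U$, the right-hand side is stochastically no larger than a uniform variable. Hence $a_i\le\alpha$.

For $i\ne j$ and all $x,x'$, we have $[1-\kappa_i(x+x')]+[1-\kappa_j(x+x')]\ge1$. Integrate this over $A_i\times A_j$ under the law of $(U,U')$, and sum over ordered pairs. Because $x+x'$ is symmetric in its arguments,
$$R^2-\sum_ia_i^2\le2\sum_i\mathbb E\big[1-P_i(U);\,U\in A_i\big]\le2\alpha R .$$
Since $\sum_ia_i^2\le\alpha R$, it follows that $R\le3\alpha$.

For equality, index the three coordinates and three suboptimal solutions by the integers modulo 3. Let $U=0$ with probability $1-3\alpha$. Otherwise, choose one of the six vectors $\pm e_j$ uniformly and multiply it by an independent uniform variable on $(0,1)$.

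Define a winner $w(\theta)$ by the following table, in which all unlisted coordinates are zero.

| Nonzero coordinates | Winner |
|---|---|
| $\theta_j>0$ | $j$ |
| $\theta_j<0$ | $j+1$ |
| $\theta_j>0,\ \theta_{j+1}>0$ | $j$ |
| $\theta_j<0,\ \theta_{j+1}>0$ | $j+1$ |
| $\theta_j<0,\ \theta_{j+1}<0$ | $j+2$ |
| $\theta_j>0,\ \theta_{j+1}<0$ | $j$ if $\theta_j<-\theta_{j+1}$, otherwise $j+2$ |

A fourth solution wins at all other points, including $0$. Set $y_i(\theta)=\mathbf 1\{w(\theta)\ne i\}$. In every row, $w(\theta)=i$ implies $\theta_i>\theta_{i-1}$, so (4) holds.

Each of the six half-axes has probability $\alpha/2$. Let $s,s'\in(0,1)$.

- If $U=se_j$, Solution $j$ loses exactly when $U'=-s'e_j$ with $s'\ge s$, or $U'=-s'e_{j+1}$ with $s'\le s$, or $U'=s'e_{j-1}$.
- If $U=-se_j$, Solution $j+1$ loses exactly when $U'=s'e_j$ with $s'\ge s$, or $U'=s'e_{j-1}$ with $s'<s$, or $U'=-s'e_{j+1}$.

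In both cases, the losing probability is $(\alpha/2)\,[(1-s)+s+1]=\alpha$. A suboptimal solution is thus certified whenever $U\ne0$, and $R(\alpha,0)=3\alpha$. ∎

## EC.4. Proofs of Auxiliary Results

**Proof of Lemma EC.1.** We use the inequality of Rio (2009, Theorem 2.1): martingale differences $M_n$ satisfy
$$\Big\|\sum_nM_n\Big\|_p^2\le(p-1)\sum_n\|M_n\|_p^2\qquad(p\ge2).\tag{EC.15}$$

Write $[x]$ for the point mass at $x$, and set $Q_0=Q$. In the i.i.d. case, define
$$Q_n=Q_{n-1}+w_n([\zeta_n]-Q),\qquad w_n=1/m,\qquad n\le m,$$
so that $Q_m=\tilde Q$. In the Bayesian bootstrap case, draw $\zeta_n$ from $Q_{n-1}$ and define
$$Q_n=Q_{n-1}+w_n([\zeta_n]-Q_{n-1}),\qquad w_n=1/(m+n),\qquad n\ge1 .$$
This is Pólya's urn. Its draws are exchangeable, and $Q_n$ converges almost surely to a Bayesian bootstrap draw (Blackwell and MacQueen 1973). In both cases, $(Q_n)$ is a martingale of probability measures, $Q_n$ is symmetric in $\zeta_1,\dots,\zeta_n$, and $\sum_nw_n^2\le1/m$.

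Let $F$ be any functional of the form (2) with at most $T$ arguments, and let $\psi_F$ be its influence function. Taylor's theorem on the segment from $Q_{n-1}$ to $Q_n$ gives $|F(Q_n)-F(Q_{n-1})|\le Tw_n$ and
$$F(Q_n)-F(Q_{n-1})=\int\psi_F(\cdot;Q_{n-1})\,d(Q_n-Q_{n-1})+\Delta_n,\qquad|\Delta_n|\le2T^2w_n^2.\tag{EC.16}$$
The integral is a martingale difference bounded by $Tw_n$. By (EC.15) and $T^2\le m$, conditionally on $\zeta_1$,
$$\|F(Q_n)-F(Q)\|_p\le C\sqrt p\,T/\sqrt m .$$
Taking $F=\psi_i(\zeta_1;\cdot)/T$ gives
$$\|\psi_i(\zeta_1;Q_n)-\psi_i(\zeta_1;Q)\|_p\le C\sqrt p\,T^2/\sqrt m,$$
which includes (EC.2).

By exchangeability, $\zeta_1$ may be replaced by $\zeta_n$ in this bound. Replacing $Q_n$ by $Q_{n-1}$ costs at most $T^2/m$. Hence
$$X_n=\psi_i(\zeta_n;Q_{n-1})-\psi_i(\zeta_n;Q)$$
also satisfies $\|X_n\|_p\le C\sqrt p\,T^2/\sqrt m$. Summing (EC.16) with $F=y_i$ gives
$$y_i(Q_N)-y_i(Q)-\int\psi_i(\cdot;Q)\,d(Q_N-Q)=\sum_{n\le N}w_n\big(X_n-\mathbb E[X_n\mid\zeta_1,\dots,\zeta_{n-1}]\big)+\sum_{n\le N}\Delta_n .$$
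By (EC.15), the $L^p$ norm of the right-hand side is at most $CpT^2/m$. Take $N=m$ in the first case. In the second, let $N\to\infty$ and apply Fatou's lemma. ∎

**Proof of Lemma EC.2.** We use Cramér's change of measure. Let $C_2$ be a large absolute constant. If $\sigma\le C_2x^2$, then $x\sigma-3C_2x^3\le-\sigma$, and Cantelli's inequality gives $\mathbb P\{S\ge-\sigma\}\ge1/2\ge\bar\Phi(x)$. We may therefore assume $\sigma>C_2x^2$.

Let $K(s)=\log\mathbb Ee^{sS/\sigma}$. For $0\le s\le x\le\sigma/20$, tilt the law by $e^{sS/\sigma-K(s)}$. The summands remain independent. Since $\mathbb Ee^{sZ_l/\sigma}\ge1$, the third absolute central moment of $Z_l$ under the tilted law is at most $160\,\mathbb EZ_l^2$. Thus $|K'''(s)|\le C/\sigma$, and
$$|K''(x)-1|\le\frac{Cx}\sigma,\qquad|K'(x)-x|\le\frac{Cx^2}\sigma,\qquad K(x)-xK'(x)\ge-\frac{x^2}2-\frac{Cx^3}\sigma .$$
By the Berry–Esseen theorem, under the tilt with $s=x$, the law of $Y=S/\sigma-K'(x)$ is within Kolmogorov distance $Cx/\sigma$ of $N(0,1)$.

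For $0\le u\le1/2$, the function $y\mapsto e^{-xy}\mathbf 1\{y\ge-u\}$ has total variation $2e^{xu}$. Its standard normal expectation is $e^{x^2/2}\bar\Phi(x-u)\ge ce^{xu}/x$. Writing $\tilde{\mathbb E}$ for the tilted expectation, we obtain
$$\mathbb P\{S/\sigma\ge K'(x)-u\}=e^{K(x)-xK'(x)}\,\tilde{\mathbb E}\big[e^{-xY};\,Y\ge-u\big]\ge e^{-C_3x^3/\sigma}\,\bar\Phi(x-u),$$
where $C_3$ is an absolute constant that does not depend on $C_2$ once $C_2$ is large.

The normal hazard rate is at least $x/2$ on $[x-1/2,x]$, so $\bar\Phi(x-u)\ge e^{xu/2}\bar\Phi(x)$. Choose $u=2C_3x^2/\sigma$, which is at most $1/2$ for large $C_2$. The last probability is then at least $\bar\Phi(x)$, and $\sigma(K'(x)-u)\ge x\sigma-Cx^3$. ∎
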